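\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathrm i}
\newcommand{\slo}{\underline\sigma}
\newcommand{\shi}{\overline\sigma}
\newcommand{\llo}{\underline\lambda}
\newcommand{\lhi}{\overline\lambda}
\newcommand{\nlo}{\underline\nu}
\newcommand{\nhi}{\overline\nu}
\newcommand{\pr}{\mathsf p}

\title{\bf Sharp Bounds and the Approximation Threshold\\ for Virtual Inertia Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As converter-interfaced sources displace synchronous machines, operators must decide at which buses to emulate inertia. Poolla, Bolognani, and D\"orfler cast this decision as a non-convex $\mathcal H_2$ problem. They bounded its cost and solved it globally when the disturbance-damping ratio is uniform or the cost is the primary control effort. We drop both assumptions. Let $\kappa_v$ and $\kappa_s$ be the spreads (largest over smallest value) of the disturbance-damping and penalty-damping ratios. Earlier bounds determine the cost up to the factor $\kappa_v$. For frequency penalties on any network, we determine it up to the factor $\rho_\star=(1+\sqrt{\kappa_s\kappa_v})^2/(\sqrt{\kappa_s}+\sqrt{\kappa_v})^2$, and we give a closed-form allocation within $\rho_\star$ of the global optimum. We then prove that achieving any smaller factor is NP-hard, even on star networks. With arbitrary angle penalties our factor is $(1+\kappa_s\kappa_v)/(\kappa_s+\kappa_v)$, whose excess over one is at most twice that of $\rho_\star$. A three-region example illustrates the results.
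\end{abstract}

\section{Introduction}

The rotating masses of synchronous machines limit the frequency excursions that follow a power imbalance. Converters can imitate this service, but their capacity is limited, and its value depends on where it is installed. Poolla, Bolognani, and D\"orfler \cite{PBD} proposed to choose the inertia coefficients $m_i$ by minimizing the squared $\mathcal H_2$ norm $f(m)$ of the linearized swing equations under capacity and budget constraints. This problem is non-convex. We ask how close to its global optimum one can come in a heterogeneous grid.

Let $d_i$, $v_i$, and $s_i$ be the damping, disturbance strength, and frequency penalty at bus $i$, and let $L$ and $N$ be the Laplacians of the grid and of the angle penalty. The performance bounds of \cite[Theorem 2]{PBD} have the form
\begin{equation}\label{eq:old}
\llo\Big(\trace(NL^\dagger)+\sum_i\frac{s_i}{m_i}\Big)\le 2f(m)\le\lhi\Big(\trace(NL^\dagger)+\sum_i\frac{s_i}{m_i}\Big),
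\end{equation}
with the constants $\min_i v_i/\max_i d_i$ and $\max_i v_i/\min_i d_i$ in the roles of $\llo$ and $\lhi$. The same paper finds the global optimum if $N=0$ and $s_i=d_i$ \cite[Theorem 3]{PBD}, or if $v_i/d_i$ is uniform \cite[Theorem 4]{PBD}. The covariance bounds of Wang et al.\ \cite{Wang} give \eqref{eq:old} with $\llo=\min_i v_i/d_i$ and $\lhi=\max_i v_i/d_i$. Minimizing $\sum_i s_i/m_i$ is therefore optimal up to the factor $\kappa_v=\lhi/\llo$. This is the best general guarantee that we know of, and it is void as soon as one bus is undisturbed.

Other studies obtain explicit formulas when damping is proportional to inertia \cite{PM,Wu}, expand around a homogeneous grid \cite{PJ}, or derive bounds from homogeneous models \cite{JS}. For heterogeneous grids the problem has been treated numerically \cite{PGD,KDSH}, or $f$ has been replaced by the upper bound of \cite{PBD}, as in \cite{Market}. We are not aware of an earlier result on its computational complexity.

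Our contributions involve a second spread $\kappa_s$, that of the penalty-damping ratios, and the two constants
\begin{equation}\label{eq:rho}
\rho_\star=1+\frac{(\kappa_s-1)(\kappa_v-1)}{(\sqrt{\kappa_s}+\sqrt{\kappa_v})^2},\qquad
\rho_{\rm a}=1+\frac{(\kappa_s-1)(\kappa_v-1)}{\kappa_s+\kappa_v}.
\end{equation}
They satisfy $\rho_\star\le\rho_{\rm a}\le\min\{\kappa_s,\kappa_v\}$ and $\rho_{\rm a}-1\le2(\rho_\star-1)$. We first improve both sides of \eqref{eq:old} for every network and every penalty. Next, we give a closed-form allocation that is within $\rho_{\rm a}$ of the global optimum for arbitrary $N$, and within $\rho_\star$ for $N=0$. The factor $\rho_\star$ extends to $N$ proportional to $L$, up to a correction that vanishes in large grids. The two solved cases of \cite{PBD} are recovered at $\kappa_s=1$ and $\kappa_v=1$.

We then prove a matching converse: for all rational $\kappa_s,\kappa_v>1$, every factor below $\rho_\star$ is NP-hard to achieve. For frequency penalties, a formula that ignores the network thus has the best worst-case guarantee of any polynomial-time method, unless $\mathrm P=\mathrm{NP}$.

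Our main tool is the matrix that records where the energy of each disturbance is dissipated. Its off-diagonal entries are known in physics as thermal conductances of a harmonic network \cite{Dhar}. For a uniform chain, Bonetto, Lebowitz, and Lukkarinen \cite[Section 3]{BLL} showed by explicit diagonalization that this matrix, suitably normalized, is symmetric, stochastic, and positive semidefinite. We prove the corresponding properties for arbitrary networks. The constant $\rho_\star$ is that of Karamata's inequality \cite{Karamata} between the mean of a product and the product of the means. Our decomposition into pairs of equally and oppositely ordered buses was suggested by the pooling arguments of Rayo and Segal \cite{RS}.

Section~\ref{sec:problem} describes the model and the dissipation matrix. Section~\ref{sec:alloc} contains the bounds, the allocation, and the sharpness and hardness results. Section~\ref{sec:case} works out an example, and Section~\ref{sec:concl} states what remains open.

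\paragraph*{Notation}
We write $\one$ for the all-ones vector, $e_i$ for the $i$-th unit vector, $\im$ for the imaginary unit, $L^\dagger$ for the pseudo-inverse, and $\preceq$ for the semidefinite order. The parallel sum of $P,P'\ge0$ is $P:P'=PP'/(P+P')$, with $0:0=0$.

\section{Problem Formulation}\label{sec:problem}

\subsection{System model}
We use the model of \cite{PBD}. A connected grid with $n\ge2$ buses and susceptance Laplacian $L$ obeys
\begin{equation}\label{eq:swing}
\dot\theta=\omega,\qquad M\dot\omega+D\omega+L\theta=V^{1/2}\eta ,
\end{equation}
where $M=\diag\{m_i\}$, $D=\diag\{d_i\}$, and $V=\diag\{v_i\}\neq0$, with $m_i,d_i>0$ and $v_i\ge0$. Every free response converges exponentially to a state with $\omega=0$ and equal angles.

Let $(\theta^j,\omega^j)$ be the response to a unit power impulse at bus $j$, that is, the free response with $\theta^j(0)=0$ and $\omega^j(0)=e_j/m_j$. The matrix $\Omega(t)=[\omega^1(t),\dots,\omega^n(t)]$ has the Laplace transform
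\begin{equation}\label{eq:H}
H(z)=z\,(z^2M+zD+L)^{-1}.
\end{equation}

\subsection{Coherency performance metric}
Let $S=\diag\{s_i\}$ with $s_i>0$, and let $N$ be the Laplacian of any nonnegatively weighted graph on the buses, possibly $N=0$. The squared $\mathcal H_2$ norm from $\eta$ to $(N^{1/2}\theta,S^{1/2}\omega)$ is
\begin{equation}\label{eq:f}
f(m)=\sum_j v_j\int_0^\infty\Big((\theta^j)\T N\theta^j+(\omega^j)\T S\omega^j\Big)\,dt .
\end{equation}
We use the following identity from \cite[proof of Theorem 4]{PBD}:
\begin{equation}\label{eq:uniform}
V=D\quad\Longrightarrow\quad 2f(m)=\trace(NL^\dagger)+\sum_i s_i/m_i .
\end{equation}
It is stated there for connected penalty graphs and extends to all $N$ by continuity. Define
\[
\gamma_i=\frac{d_i}{m_i},\qquad W_{ij}=2d_id_j\int_0^\infty\Omega_{ij}(t)^2\,dt,\qquad
\alpha_j(N)=2d_j\int_0^\infty(\theta^j)\T N\theta^j\,dt .
\]
We call $W$ the dissipation matrix, since $W_{ij}/\gamma_j$ is the fraction of the energy of an impulse at bus $j$ that is dissipated at bus $i$. By Plancherel's theorem,
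\begin{equation}\label{eq:Wfreq}
W_{ij}=\frac{2d_id_j}{\pi}\int_0^\infty|H_{ij}(\im\xi)|^2\,d\xi .
\end{equation}

\begin{lemma}{\bf(Dissipation matrix)}\label{lem:W}
For every system \eqref{eq:swing}:
\begin{enumerate}[label=(\alph*)]
\item $W$ is symmetric, its entries are nonnegative, and $W\one=\gamma$;
\item $W$ is positive semidefinite;
\item $\sum_j\alpha_j(N)=\trace(NL^\dagger)$, and $\displaystyle\alpha_j(L)=\sum_iW_{ij}\frac{m_i}{d_i}-\frac{d_j}{\one\T d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix \eqref{eq:H} is symmetric, hence so are $\Omega(t)$ and $W$. Along $(\theta^j,\omega^j)$, the energy $\frac12(\omega\T M\omega+\theta\T L\theta)$ decreases from $1/(2m_j)$ to zero at the rate $\omega\T D\omega$. Integrating and multiplying by $2d_j$ gives $\sum_iW_{ij}=\gamma_j$.

(b) For real $\xi\neq0$, let $R(\xi)$ be the entrywise real part of $H=H(\im\xi)$. The Hermitian part of $H^{-1}=\im\xi M+D+L/(\im\xi)$ is $D$. As $H$ is symmetric,
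\[
R(\xi)=\tfrac12(H+H^*)=H^*DH\succeq0 .
\]
The Fourier transform of the even function $\Omega(|t|)$ is $2R(\xi)$, so Plancherel's theorem gives
\[
W_{ij}=\frac{2d_id_j}{\pi}\int_{-\infty}^\infty R_{ij}(\xi)^2\,d\xi .
\]
By the Schur product theorem, the matrix with entries $R_{ij}(\xi)^2$ is positive semidefinite. Hence so is $W$.

(c) For $V=D$, definition \eqref{eq:f} and part (a) give $2f=\sum_j\alpha_j(N)+\sum_is_i/m_i$. The first identity now follows from \eqref{eq:uniform}. For the second, $\one\T(M\omega^j+D\theta^j)$ is constant and equal to one, so $\theta^j(t)\to\one/(\one\T d)$. We integrate
\[
\frac{d}{dt}\Big(\theta\T M\omega+\tfrac12\theta\T D\theta\Big)=\omega\T M\omega-\theta\T L\theta
\]
along $(\theta^j,\omega^j)$. The left side contributes $1/(2\,\one\T d)$, and multiplication by $2d_j$ gives the claim.
\end{proof}

\section{Optimal Inertia Allocation}\label{sec:alloc}

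Given capacities $0<\underline m_i\le\overline m_i$ and a budget $m_{\rm bdg}\ge\sum_i\underline m_i$, the allocation problem is
\begin{equation}\label{eq:problem}
f^*=\min_{m\in\mathcal M}f(m),\qquad
\mathcal M=\{m:\ \underline m_i\le m_i\le\overline m_i,\ \ \one\T m\le m_{\rm bdg}\}.
\end{equation}
To measure its heterogeneity, choose $0\le\nlo\le\nhi$ with $\nlo L\preceq N\preceq\nhi L$. Such numbers exist because the grid is connected, and $\nlo=0$ is always admissible. Put $\lambda_i=v_i/d_i$, and choose bounds such that, for all $i$,
\begin{equation}\label{eq:ranges}
0\le\llo\le\lambda_i\le\lhi,\qquad
0<\slo\le\frac{s_i+\nlo\,\underline m_i}{d_i}\le\frac{s_i+\nhi\,\overline m_i}{d_i}\le\shi .
\end{equation}
The \emph{disturbance spread} is $\kappa_v=\lhi/\llo\in[1,\infty]$ and the \emph{penalty spread} is $\kappa_s=\shi/\slo$. For $\kappa_v=\infty$, both constants in \eqref{eq:rho} are read as $\kappa_s$. We also set
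\[
\Delta=(\shi-\slo)(\lhi-\llo),\qquad
F(m)=2f(m)+\nlo\,\frac{\one\T v}{\one\T d},\qquad
\Phi(m)=\trace(NL^\dagger)+\nlo+\sum_i\frac{s_i}{m_i}.
\]
The functions $F$ and $f$ have the same minimizers, and $F=2f$ when $\nlo=0$. When we treat a penalty $N=\nu L$ as \emph{proportional}, we mean the choice $\nlo=\nhi=\nu$. This includes $N=0$.

\subsection{Performance bounds}

\begin{theorem}{\bf(Performance bounds for arbitrary penalties)}\label{thm:general}
Let $m\in\mathcal M$, and put $X=\sum_j\gamma_j(\lambda_j-\llo)$ and $Y=\sum_j\gamma_j(\lhi-\lambda_j)$. Then
\begin{equation}\label{eq:general}
\max\big\{\llo\Phi+\slo X,\ \lhi\Phi-\shi Y\big\}\ \le\ F(m)\ \le\ \min\big\{\llo\Phi+\shi X,\ \lhi\Phi-\slo Y\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{eq:q}
q_j=\sum_iW_{ij}\frac{s_i}{d_i}+\alpha_j(N)+\nlo\,\frac{d_j}{\one\T d}.
\end{equation}
Since $\nlo\,\alpha_j(L)\le\alpha_j(N)\le\nhi\,\alpha_j(L)$, Lemma~\ref{lem:W}(c) yields
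\[
\sum_iW_{ij}\frac{s_i+\nlo\, m_i}{d_i}\le q_j\le\sum_iW_{ij}\frac{s_i+\nhi\, m_i}{d_i}.
\]
Together with \eqref{eq:f} and Lemma~\ref{lem:W}(a),(c), this gives
\begin{equation}\label{eq:qprops}
F=\sum_j\lambda_jq_j,\qquad \sum_jq_j=\Phi,\qquad \slo\gamma_j\le q_j\le\shi\gamma_j .
\end{equation}
Hence $F-\llo\Phi=\sum_j(\lambda_j-\llo)q_j$ lies in $[\slo X,\shi X]$, and $\lhi\Phi-F=\sum_j(\lhi-\lambda_j)q_j$ lies in $[\slo Y,\shi Y]$.
\end{proof}

The last step is McCormick's estimate of a product \cite{McCormick}. With $\nlo=0$, Theorem~\ref{thm:general} strictly improves both sides of \eqref{eq:old} whenever the ratios $\lambda_i$ are not all equal. For proportional penalties, the semidefiniteness of $W$ gives more.

\begin{theorem}{\bf(Performance bounds for proportional penalties)}\label{thm:prop}
Let $N=\nu L$ be proportional, let $m\in\mathcal M$, and put $\sigma_i=(s_i+\nu m_i)/d_i$. Write $\sigma_i=\slo+(\shi-\slo)x_i$ and $\lambda_i=\llo+(\lhi-\llo)y_i$ with $x_i,y_i\in[0,1]$, and define
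\[
p^{11}_i=x_iy_i,\quad p^{10}_i=x_i(1-y_i),\quad p^{01}_i=(1-x_i)y_i,\quad p^{00}_i=(1-x_i)(1-y_i),\qquad P_{kl}=\gamma\T p^{kl}.
\]
Then, with $\Psi=\sum_i\gamma_i\sigma_i\lambda_i$,
\begin{equation}\label{eq:prop}
\Psi-\Delta\,(P_{11}:P_{00})\ \le\ F(m)\ \le\ \Psi+\Delta\,(P_{10}:P_{01}).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:W}(c), the vector \eqref{eq:q} is $q=W\sigma$. Thus
\begin{equation}\label{eq:bilinear}
F=\sigma\T W\lambda .
\end{equation}
The symmetric matrix $W-\diag\{\gamma_i\}$ annihilates $\one$, so $F-\Psi=\Delta\,(x\T Wy-P_{11})$. We have $x=p^{11}+p^{10}$ and $y=p^{11}+p^{01}$, and the four vectors $p^{kl}$ sum to $\one$. Therefore $x\T Wy=(p^{11})\T W(\one-p^{00})+(p^{10})\T Wp^{01}$, and
\begin{equation}\label{eq:exact}
F=\Psi-\Delta\,(p^{11})\T Wp^{00}+\Delta\,(p^{10})\T Wp^{01}.
\end{equation}
Now take any vectors $p,p'\ge0$ with $p+p'\le\one$, and put $P=\gamma\T p$, $P'=\gamma\T p'$, and $J=p\T Wp'\ge0$. Lemma~\ref{lem:W}(a) gives $p\T Wp\le P-J$ and $(p')\T Wp'\le P'-J$. By Lemma~\ref{lem:W}(b) and the Cauchy--Schwarz inequality, $J^2\le(P-J)(P'-J)$. Hence $0\le J\le P:P'$. Applying this to both products in \eqref{eq:exact} proves \eqref{eq:prop}.
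\end{proof}

The susceptances do not appear in \eqref{eq:prop}. The width of the interval is proportional to $\Delta$, so the network can affect $F$ only if disturbances and penalties are both heterogeneous.

\subsection{A closed-form allocation for the general case}

We now enclose $F$ between two multiples of one separable function. Put $\chi=1$ for a proportional penalty and $\chi=0$ for an arbitrary one, and define
\[
g=\sqrt{\slo\,\shi\,\llo\,\lhi},\qquad Z=\shi\llo+\slo\lhi+2\chi g,\qquad \rho=1+\Delta/Z .
\]
Then $\rho=\rho_\star$ if $\chi=1$ and $\rho=\rho_{\rm a}$ if $\chi=0$. Let $U(m)=c_0+\sum_{i=1}^nc_i/m_i$, where
\begin{equation}\label{eq:weights}
\begin{aligned}
Zc_i&=2\chi g\,\frac{s_iv_i}{d_i}+\llo\lhi(\slo+\shi)\,s_i+\slo\shi(\llo+\lhi)\,v_i-2g^2d_i\qquad(1\le i\le n),\\
Zc_0&=2\chi g\,\nlo\sum_i\lambda_i+\llo\lhi(\slo+\shi)\big(\trace(NL^\dagger)+\nlo\big).
\end{aligned}
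\end{equation}

\begin{theorem}{\bf(Globally near-optimal allocation)}\label{thm:alloc}
For all $m\in\mathcal M$,
\begin{equation}\label{eq:sandwich}
U(m)/\rho\ \le\ F(m)\ \le\ U(m).
\end{equation}
The function $U$ is minimized over $\mathcal M$ by
\begin{equation}\label{eq:mhat}
\hat m_i=\min\Big\{\overline m_i,\ \max\big\{\underline m_i,\ \beta\sqrt{\max\{c_i,0\}}\big\}\Big\},
\end{equation}
where $\beta\ge0$ is chosen to exhaust the budget, and $\beta\to\infty$ if no value does so. Consequently:
\begin{enumerate}[label=(\alph*)]
\item for arbitrary $N$, the choice $\nlo=0$, $\chi=0$ gives $f(\hat m)\le\rho_{\rm a}f^*$;
\item for $N=0$, the choice $\chi=1$ gives $f(\hat m)\le\rho_\star f^*$;
\item for $N=\nu L$ and $\kappa_v<\infty$, the choice $\chi=1$ gives $f(\hat m)\le\big(\rho_\star+(\rho_\star-1)\frac{\kappa_v}{n-1}\big)f^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the rectangle $[\slo,\shi]\times[\llo,\lhi]$ consider the function
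\[
h(a,b)=\frac1Z\Big(2\chi g\,ab+\llo\lhi(\slo+\shi)\,a+\slo\shi(\llo+\lhi)\,b-2g^2\Big).
\]
Substitution shows that $h=ab$ at the corners $(\slo,\llo)$ and $(\shi,\lhi)$, and that $h=\rho\,ab$ at the other two corners. Both $h$ and $ab$ are affine in each variable. Hence $ab\le h(a,b)\le\rho\,ab$ on the whole rectangle.

Let $\chi=0$. Then $h$ has no product term, so \eqref{eq:qprops} gives
\[
\sum_j\gamma_j\,h(q_j/\gamma_j,\lambda_j)=U(m).
\]
The points $(q_j/\gamma_j,\lambda_j)$ lie in the rectangle, and $F=\sum_j\lambda_jq_j$. Thus $F\le U\le\rho F$.

Let $\chi=1$, and use the notation of Theorem~\ref{thm:prop}. Since $\gamma_i\sigma_i=s_i/m_i+\nu$ and $\trace(NL^\dagger)+\nu=\nu n$, we have $U=\sum_i\gamma_ih(\sigma_i,\lambda_i)$. Interpolating $ab$ and $h$ from the corners with the weights $p^{kl}_i$ gives $\Psi=\Psi_++\Psi_-$ and $U=\Psi_++\rho\Psi_-$, where
\[
\Psi_+=\slo\,\llo P_{00}+\shi\lhi P_{11},\qquad \Psi_-=\shi\llo P_{10}+\slo\lhi P_{01}.
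\]
For $a,a'\ge0$, the Cauchy--Schwarz inequality gives $aP+a'P'\ge(\sqrt a+\sqrt{a'})^2(P:P')$. Hence $\Psi_+\ge\rho Z\,(P_{11}:P_{00})$ and $\Psi_-\ge Z\,(P_{10}:P_{01})$. As $\Delta=(\rho-1)Z$, the bounds \eqref{eq:prop} imply
\[
\Psi_+/\rho+\Psi_-\le F\le\Psi_++\rho\Psi_- ,
\]
which is \eqref{eq:sandwich}.

In minimizing $U$, a bus with $c_i\le0$ can be set to $\underline m_i$, since this minimizes both its cost term and its use of the budget. The remaining problem is convex, and its optimality conditions give \eqref{eq:mhat}.

If $m^*$ solves \eqref{eq:problem}, then $F(\hat m)\le U(\hat m)\le U(m^*)\le\rho F(m^*)$. This means
\[
2f(\hat m)\le2\rho f^*+(\rho-1)\,\nlo\,\one\T v/\one\T d ,
\]
which proves (a) and (b). For (c), use $\one\T v/\one\T d\le\lhi$ and the bound $2f^*\ge\llo\,\nu(n-1)$ from \eqref{eq:old}.
\end{proof}

The level $\beta$ is found by sorting at most $2n$ breakpoints. Evaluating the square roots to finite precision gives a rational allocation in polynomial time, at an arbitrarily small loss in the factor.

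\subsection{Noteworthy cases}

If $\kappa_v=1$, then $\rho=1$ and $c_i=\lhi s_i$, which recovers \cite[Theorem 4]{PBD}. If $N=0$ and $S=D$, then $\rho=1$ and $c_i=v_i$, which recovers \cite[Theorem 3]{PBD}. Near these cases the loss is controlled by a product, $\rho_\star-1\le(\kappa_s-1)(\kappa_v-1)/4$, whereas \eqref{eq:old} only bounds it by $\kappa_v-1$.

If some bus is undisturbed, then $\llo=0$ and the lower bound in \eqref{eq:old} vanishes. Theorem~\ref{thm:alloc} still applies, with $c_i=\shi v_i$ and the finite factor $\rho=\kappa_s$.

\subsection{Explicit results for a two-area network, and sharpness}

For two buses with unit inertia and line susceptance $b$,
\[
H_{12}(z)=\frac{b}{z^3+(d_1+d_2)z^2+(d_1d_2+2b)z+b(d_1+d_2)} .
\]
A stable function $1/(z^3+a_2z^2+a_1z+a_0)$ has squared $\mathcal H_2$ norm $a_2/(2a_0(a_1a_2-a_0))$. Hence
\begin{equation}\label{eq:twoarea}
W_{12}=(d_1:d_2)\,\frac{b}{b+d_1d_2}.
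\end{equation}
As the line is strengthened, $W_{12}$ takes all values between zero and the parallel sum.

\begin{theorem}{\bf(Sharpness of the bounds)}\label{thm:sharp}
Let $1<\kappa_s,\kappa_v<\infty$.
\begin{enumerate}[label=(\alph*)]
\item For any positive numbers $P_{kl}$ there are four buses, with $N=0$, for which the two sides of \eqref{eq:prop} are the infimum and the supremum of $F$ over all connected networks.
\item Neither $\rho_\star$ nor $\rho_{\rm a}$ can be decreased in \eqref{eq:sandwich}, even if $U$ is replaced by another function of the bus parameters, $\nlo$, $\nhi$, and $\trace(NL^\dagger)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Give bus $kl$ unit inertia, damping $P_{kl}$, and $(x_i,y_i)=(k,l)$. Join buses $11$ and $00$ by a susceptance $b$, and let all other susceptances tend to zero. Then $H(\im\xi)$ converges for each $\xi>0$. By \eqref{eq:Wfreq} and Fatou's lemma, the lower limit of each $W_{ij}$ is at least its value in the disconnected network. The row sums equal $\gamma$ in both cases, so $W$ converges. Letting $b\to\infty$ in \eqref{eq:twoarea} and using \eqref{eq:exact} gives the lower bound. Joining $10$ and $01$ instead gives the upper bound.

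(b) For $\rho_\star$, take $N=0$ and two unit-inertia buses with $d=(\mu,1)$, $\sigma=(1,\kappa_s)$, and $\lambda=(1,\kappa_v)$. By \eqref{eq:exact} and \eqref{eq:twoarea}, the limits of $F$ as $b\to0$ and $b\to\infty$ are
\begin{equation}\label{eq:limits}
F_0=\mu+\kappa_s\kappa_v,\qquad F_\infty=\frac{(\mu+\kappa_s)(\mu+\kappa_v)}{1+\mu}.
\end{equation}
At $\mu=\sqrt{\kappa_s\kappa_v}$ we have $F_0/F_\infty=\rho_\star$.

For $\rho_{\rm a}$, take $n=2r$ buses with fixed $m_i=d_i=s_i=1$ and $L=nI-\one\one\T$. Let $v_i=\kappa_v$ on one half of the buses and $v_i=1$ on the other. Let $\mathcal A$ be one of these halves, and let $N=(\kappa_s-1)n\Pi$, where $\Pi$ is the orthogonal projector onto the zero-sum vectors supported on $\mathcal A$. Then $N$ is a Laplacian, and we can take $\nlo=0$ and $\nhi=\kappa_s-1$. Each zero-sum angle mode has the transfer function $1/(z^2+z+n)$, whose squared norm is $1/(2n)$. Thus $\alpha_j(N)=N_{jj}/n$, and the two choices of $\mathcal A$ give
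\[
F=r(1+\kappa_v)+(r-1)(\kappa_s-1)\kappa_v\quad\text{and}\quad F=r(1+\kappa_v)+(r-1)(\kappa_s-1).
\]
They have the same $\trace(NL^\dagger)$, and their ratio tends to $\rho_{\rm a}$ as $r\to\infty$.
\end{proof}

\subsection{The computational problem: a matching hardness result}

Theorem~\ref{thm:sharp} does not exclude a better algorithm that inspects the network. The next result does.

\begin{theorem}{\bf(Approximation threshold)}\label{thm:hard}
Fix rationals $\kappa_s,\kappa_v>1$ and a constant $\rho'\ge1$. It is NP-hard to find $m\in\mathcal M$ with $f(m)\le\rho'f^*$ in each of the following settings:
\begin{enumerate}[label=(\alph*)]
\item $N=0$, the spreads are at most $\kappa_s$ and $\kappa_v$, and $\rho'<\rho_\star$; the same holds for proportional penalties with $\nu>0$ part of the input;
\item $N=L$, $S=I$, the disturbance spread is at most $\kappa_v$, and $\rho'<\kappa_v$;
\item $N=L$, $S=I$, only one bus is disturbed, and $\rho'$ is arbitrary.
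\end{enumerate}
Each statement holds for star networks. Each also holds for general networks whose data are ratios of integers bounded by a polynomial in $n$.
\end{theorem}

The penalty in (b) and (c) is the one used in the case study of \cite{PBD}; in these two parts $\kappa_s$ is unrestricted. The proof builds a grid in which a light bus can pass its energy to a hub only if the two are in resonance, and in which tuning them is NP-hard.

We reduce from \emph{weighted bisection}. An instance is a simple graph on $\{1,\dots,r\}$ with Laplacian $K$, positive integer vertex weights $w_i$ with sum $T$, and an integer $0\le k\le r^2$. It is a yes-instance if some vertex set of weight $T/2$ has at most $k$ edges leaving it. The problem is NP-complete for graphs without edges, where it is \textsc{Partition} \cite{GJ}, and for unit weights, where it is \textsc{Minimum Bisection} \cite{GJS}.

Let $\delta=1/(CT^3)$, with an integer constant $C\ge10$ to be chosen. Note that $r\le T$. Define
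\begin{gather*}
\mathcal X=\{x\in[1,2]^r:\ w\T x\le3T/2\},\qquad Q(x)=\diag\{w_i(3-x_i)\}+\delta K,\\
\Lambda(x)=3T-9\,w\T Q(x)^{-1}w,\qquad E(x)=\Lambda(x)+\tfrac{15}4T-\tfrac94\delta k .
\end{gather*}
The function $E$ will be the detuning of the hub. It enforces integrality through a concave penalty, as in Sahni's reduction for quadratic programming \cite{Sahni}.

\begin{lemma}{\bf(Detuning)}\label{lem:detune}
For a yes-instance, $E(x)=0$ for some $x\in\mathcal X$. For a no-instance, $E(x)\ge\delta$ for all $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Put $\phi_i=1/(3-x_i)\in[\frac12,1]$. From $w=Q\phi-\delta K\phi$ we get
\[
w\T Q^{-1}w=w\T\phi-\delta\,\phi\T K\phi+\varrho,\qquad \varrho=\delta^2(K\phi)\T Q^{-1}K\phi .
\]
Since $Q\succeq I$ and $|(K\phi)_i|\le r/2$, we have $0\le\varrho\le\delta^2r^3/4\le\delta/40$. Using $x_i-2\phi_i=(x_i-1)(2-x_i)\phi_i$, we obtain
\begin{equation}\label{eq:E}
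\frac{E(x)}9=\frac{B(x)}2+\delta\Big(\phi\T K\phi-\frac k4\Big)-\varrho,\qquad
B(x)=\frac{3T}2-w\T x+\sum_iw_i(x_i-1)(2-x_i)\phi_i .
\end{equation}

For a yes-instance, let $x_i=2$ on the bisecting set and $x_i=1$ elsewhere. Then $B=0$ and $\phi\T K\phi\le k/4$, so $E(x)\le0$. On the other hand, $E(\one)=9(T-\delta k)/4>0$. Hence $E$ vanishes somewhere on the segment between these two points of $\mathcal X$.

For a no-instance, round $x\in\mathcal X$ to a nearest $\tilde x\in\{1,2\}^r$, and put $\ell=3T/2-w\T x+\sum_iw_i|x_i-\tilde x_i|$. Then $B(x)\ge\ell/4$. If $\ell\ge1/2$, then \eqref{eq:E} gives $E/9\ge\frac1{16}-\frac1{40}-\frac1{400}$, so $E\ge1/10\ge\delta$.

If $\ell<1/2$, then $|3T/2-w\T\tilde x|<1/2$, which forces $w\T\tilde x=3T/2$. Thus $\tilde x$ describes a bisection, and it cuts at least $k+1$ edges. Rounding changes $\phi_i$ by at most $|x_i-\tilde x_i|$, and changes $(\phi_i-\phi_j)^2$ by at most $|x_i-\tilde x_i|+|x_j-\tilde x_j|$. Therefore $\phi\T K\phi\ge(k+1)/4-r\ell$. Since $\delta r\le1/10$,
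\[
E/9\ge(1/8-\delta r)\,\ell+\delta/4-\delta/40\ge\delta/9 .\qedhere
\]
\end{proof}

We now construct the grid, which depends on a rational constant $\mu>0$. It has the adjustable buses $1,\dots,r$ and three buses of fixed inertia.
\begin{center}
\begin{tabular}{l|ccc}
bus & inertia & damping & susceptance to the hub\\ \hline
hub $0$ & $1$ & $\mu\delta^7$ & \\
probe $\pr$ & $\delta^{12}$ & $\delta^{19}$ & $\delta^{12}$\\
anchor & $\delta^{-2}$ & $\delta^7$ & $(\delta^2+1/b_*)^{-1}$\\
$i=1,\dots,r$ & $\delta^3w_ix_i$ & $\delta^{12}w_i$ & $3\delta^3w_i$
\end{tabular}
\end{center}
Here $b_*=1-\delta^{12}+\delta^3(\frac{15}4T-\frac94\delta k)$, which lies in $[\frac12,2]$. Each edge of the given graph becomes a line of susceptance $\delta^4$. The capacities are $1\le x_i\le2$, and the budget is $\frac32\delta^3T$ plus the three fixed inertias. Feasible allocations thus correspond to $x\in\mathcal X$. Moreover,
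\begin{equation}\label{eq:gammas}
\gamma_0=\mu\delta^7,\qquad\gamma_\pr=\delta^7,\qquad\sum_{i\ne0,\pr}\gamma_i\le(r+1)\delta^9\le\delta^8 .
\end{equation}

\begin{lemma}{\bf(Resonance)}\label{lem:res}
Let $\varepsilon>0$, and let $C$ be sufficiently large in terms of $\mu$ and $\varepsilon$ only. For a yes-instance, some feasible allocation has $W_{\pr\pr}\le(\frac1{1+\mu}+\varepsilon)\delta^7$. For a no-instance, every feasible allocation has $W_{\pr\pr}\ge(1-\varepsilon)\delta^7$.
\end{lemma}

\begin{proof}
Fix $\Theta>0$ and let $C>\Theta$. The constants in $O(\cdot)$ depend only on $\mu$ and $\Theta$. Consider frequencies $\xi>0$ with $\xi^2=1+u$ and $|u|\le2\delta^6$. Eliminating the adjustable buses and the anchor from $L-\xi^2M+\im\xi D$ leaves the Schur complement
\[
\begin{bmatrix}A_0&-\delta^{12}\\-\delta^{12}&\delta^{12}A_\pr\end{bmatrix}
\]
on the hub and the probe. Here $A_\pr=-u+\im\delta^7\xi$ and, with $\zeta_i=\xi^2x_i-\im\delta^9\xi$,
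\[
A_0=-\xi^2+\im\mu\delta^7\xi+\delta^{12}+\delta^3\Lambda(\zeta)
+\Big(\frac1{b_*}+\delta^2-\frac{\delta^2}{\xi^2-\im\delta^9\xi}\Big)^{-1}.
\]
The last term is $b_*+O(\delta^8)$. After scaling on both sides by $\diag\{w_i^{-1/2}\}$, the matrices $Q(\zeta)$ and $Q(x)$ have Hermitian parts at least $I/2$, and hence inverses of norm at most $2$. The resolvent identity gives $|\Lambda(\zeta)-\Lambda(x)|\le36T\|\zeta-x\|_\infty=O(\delta^5)$. Consequently,
\begin{equation}\label{eq:A}
A_0=\delta^3E(x)-u+\im\mu\delta^7+O(\delta^8),\qquad A_\pr=-u+\im\delta^7+O(\delta^8).
\end{equation}
Inverting the Schur complement gives
\[
H_{0\pr}(\im\xi)=\frac{\im\xi}{A_0A_\pr-\delta^{12}},\qquad
H_{\pr\pr}(\im\xi)=\frac{\im\xi}{\delta^{12}(A_\pr-\delta^{12}/A_0)} .
\]

For a yes-instance, take $x$ with $E(x)=0$ from Lemma~\ref{lem:detune}. On the two disjoint windows $u=\pm\delta^6+\delta^7\tau$, $|\tau|\le\Theta$, equation \eqref{eq:A} gives
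\[
A_0A_\pr-\delta^{12}=\pm\delta^{13}\big(2\tau-\im(1+\mu)\big)+O(\delta^{14}).
\]
We restrict the integral \eqref{eq:Wfreq} to these windows, where $d\xi=\delta^7d\tau/(2\xi)$, and obtain
\[
W_{0\pr}\ge\delta^7\Big(\frac{2\mu}\pi\int_{-\Theta}^{\Theta}\frac{d\tau}{4\tau^2+(1+\mu)^2}-O(\delta)\Big).
\]
The first term in parentheses tends to $\mu/(1+\mu)$ as $\Theta\to\infty$. By Lemma~\ref{lem:W}(a), $W_{\pr\pr}\le\delta^7-W_{0\pr}$.

For a no-instance, use the window $u=\delta^7\tau$, $|\tau|\le\Theta$. For large $C$, Lemma~\ref{lem:detune} and \eqref{eq:A} give $|A_0|\ge\delta^4/2$. Hence $A_\pr-\delta^{12}/A_0=\delta^7(\im-\tau)+O(\delta^8)$, and \eqref{eq:Wfreq} yields
\[
W_{\pr\pr}\ge\delta^7\Big(\frac1\pi\int_{-\Theta}^{\Theta}\frac{d\tau}{1+\tau^2}-O(\delta)\Big).
\]
The first term in parentheses tends to one. Since $\delta\le1/C$, both claims follow by choosing first $\Theta$ and then $C$ large.
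\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the grid above, with $\lambda_\pr=\lhi$ and $\lambda_i=\llo$ at all other buses. The constants in $O(\cdot)$ now depend only on $\mu$, $\kappa_s$, and $\kappa_v$.

(a) Take $N=0$, $(\llo,\lhi)=(1,\kappa_v)$, $s_\pr=\kappa_sd_\pr$, and $s_i=d_i$ otherwise. By \eqref{eq:bilinear} and \eqref{eq:gammas},
\[
2f/\delta^7=\mu+\kappa_s+\kappa_v-1+(\kappa_s-1)(\kappa_v-1)\,W_{\pr\pr}/\delta^7+O(\delta).
\]
In the notation of \eqref{eq:limits}, Lemma~\ref{lem:res} gives $2f^*/\delta^7\le F_\infty+O(\varepsilon+\delta)$ for a yes-instance and $2f^*/\delta^7\ge F_0-O(\varepsilon+\delta)$ for a no-instance. Choose a rational $\mu$ so close to $\sqrt{\kappa_s\kappa_v}$ that $F_0/F_\infty>\rho'$.

For a positive proportional penalty, take $\nu=\delta^{10}$ and lower $s_\pr$ by $\nu m_\pr$. Then $\sigma_\pr=\kappa_s$, and for large $C$ all other $\sigma_i$ lie in $[1,1+2\delta]\subset[1,\kappa_s]$. By \eqref{eq:bilinear} this changes $F$ by $O(\delta^8)$, and $F-2f=O(\delta^{10})$. The same estimates therefore hold.

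(b), (c) For $N=L$ and $S=I$ we have $\sigma_i=(1+m_i)/d_i$. Take $(\llo,\lhi)=(1,\kappa_v)$ in (b) and $(0,1)$ in (c). In the sum $F=\sum_i\sigma_i(W\lambda)_i$, the terms with $i\ne\pr$ total at most $\lhi\sum_{i\ne\pr}(1+1/m_i)=O(\delta^{-4})$. Also $0\le F-2f\le\lhi$. Hence
\[
2\delta^{12}f=\llo+(\lhi-\llo)\,W_{\pr\pr}/\delta^7+O(\delta).
\]
Up to $O(\varepsilon+\delta)$, the minimum of this quantity is at most $\llo+(\lhi-\llo)/(1+\mu)$ for a yes-instance and at least $\lhi$ for a no-instance. Choose $\mu$ so large that the ratio of these values exceeds $\rho'$.

In each setting, we finally choose $\varepsilon$ small and $C$ large, independently of the instance, so that the gap between yes- and no-instances still exceeds $\rho'$. The grid is constructed in polynomial time. At a rational allocation, $f$ is computed exactly by solving linear equations \cite[Lemma 1]{PBD}. An allocation with $f(m)\le\rho'f^*$ therefore decides weighted bisection. For \textsc{Partition} the grid is a star. For \textsc{Minimum Bisection} we have $1/\delta=Cr^3$, so all data are ratios of polynomially bounded integers.
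\end{proof}

\section{Case Study: A Three-Region System}\label{sec:case}

Consider three regions joined by any connected network, with $N=0$, $d=(1,1,1)$, $s=(1,1,2)$, and $v=(1,2,2)$. Let $1\le m_i\le5$ and $m_{\rm bdg}=9$. Here $\kappa_s=\kappa_v=2$, so neither solved case of \cite{PBD} applies. We make the following observations.
\begin{enumerate}[label=(\alph*)]
\item The weights \eqref{eq:weights} are $c=(1,\frac94,4)$, and \eqref{eq:mhat} gives $\hat m=(2,3,4)$. The guaranteed factor is $\rho_\star=9/8$, compared with the factor $2$ obtained from \eqref{eq:old}.
\item The bounds \eqref{eq:old} place $2f(\hat m)$ in $[\frac43,\frac83]$. Theorem~\ref{thm:general} narrows this to $[\frac{23}{12},\frac{13}6]$. Theorem~\ref{thm:prop} narrows it to $[2,\frac{13}6]$, one eighth of the original width.
\item By \eqref{eq:sandwich}, every feasible allocation has $2f(m)\ge U(\hat m)/\rho_\star=2$. Hence $f(\hat m)\le\frac{13}{12}f^*$, whatever the susceptances are.
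\end{enumerate}

\section{Conclusions}\label{sec:concl}

We sharpened the performance bounds for virtual inertia placement and extended the two globally solved cases of \cite{PBD} to a closed-form allocation with a guarantee for every grid. For frequency penalties its factor $\rho_\star$ is the exact threshold of polynomial-time approximability, unless $\mathrm P=\mathrm{NP}$. For angle penalties proportional to $L$, the same holds in the limit of large grids.

Two questions remain. For arbitrary angle penalties, we have located the threshold only between $\rho_\star$ and $\rho_{\rm a}$. Also, our hard instances are lightly damped and their parameters span many orders of magnitude, so better algorithms may exist when all parameters are confined to fixed ranges.

\end{document}
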